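# Equilibrium-Independent Stability of Lossy Angle-Droop Systems: Exact Radial Thresholds and Optimal Line-by-Line Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverters must keep a distribution system stable as their setpoints change, and line resistance makes it hard to tell how much damping this takes. For angle droop control with constant voltage magnitudes, Cui and Zhang gave a matrix inequality that suffices for local exponential stability of all equilibria within given line-angle limits.

This paper gives necessary and sufficient conditions for the same model, with limits up to $\pi/2$. For radial networks with arbitrary $r/x$ ratios, a linear-time test identifies exactly the robustly stabilizing damping vectors, those that still stabilize after any increase or a small decrease. For arbitrary topologies, we characterize all valid rules in which each bus adds up one charge per incident line. Such a rule is valid if and only if all line types satisfy a common $\ell^p$ inequality with weights exponential in the bus angles. This inequality yields an explicit nonlinear Lyapunov function. It also gives the exact robust threshold on every graph whose lines share one $r/x$ ratio and one sufficiently large angle limit.

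## I. Introduction

Solar generation, storage and vehicle charging move the operating point of a distribution system many times a day. The damping of the inverters should therefore be chosen for a whole set of equilibria. Damping also costs hardware, so one wants to know how little of it is enough.

The obstacle is resistance. A lossy line couples its two ends unequally, and beyond a critical angle one coupling becomes negative. Matrix inequalities [2] and learned Lyapunov functions [3] treat one equilibrium at a time. Cui and Zhang [1] used equilibrium-independent passivity to cover all equilibria within given angle limits by one convex constraint. Their condition is only sufficient, and for lossy lines it diverges as the limits approach $\pi/2$.

Related work does not determine the damping that is needed. The stability criteria for lossy oscillator networks in [4]–[6] require all couplings to be positive. Passivity indices [7] and phase conditions [8] give decentralized sufficient conditions for richer device models. The recent necessary and sufficient criterion of [9] also allows general devices, but assumes lossless lines. For a single matrix, diagonal stability is characterized on trees [10] and on cactus graphs [11].

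This paper improves the main theorem of [1] in three ways.

1. On radial networks we find the exact set of robustly stabilizing damping vectors (Theorem 4). The condition of [1] always requires at least four times the necessary total damping.
2. On arbitrary networks we give a two-parameter family of certificates, each with a nonlinear Lyapunov function (Theorems 1 and 2). It covers every case certified by [1]. We prove that it also covers every valid line-by-line rule, however that rule is derived (Theorem 3).
3. For a common $r/x$ ratio and a common angle limit above an explicit value, the radial threshold is exact on every graph (Theorem 5).

Several tools are borrowed. The modular viewpoint comes from [1], logarithmic norms are surveyed in [12], and the sign-reversal test is due to Fiedler and Pták [13]. Our exponential weights resemble the Cole–Hopf substitution for oscillator lattices [14]. The converse adapts the duality between cycles and potentials in flows with gains [15].

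## II. Model and Problem Formulation

### A. Angle Droop Control over Lossy Lines

The network is a simple connected graph with $n\ge2$ buses. Line $l$ has conductance $g_l\ge0$, susceptance $b_l>0$ and angle limit $\theta_l\in(0,\pi/2]$. Write $\delta_{kj}=\delta_k-\delta_j$. With unit voltage magnitudes, the closed loop of [1] is

$$\tau_k\dot\delta_k=-d_k(\delta_k-\delta_k^*)-\sum_{l=\{k,j\}}\big(f_l(\delta_{kj})-f_l(\delta_{kj}^*)\big),\tag{1}$$

where $f_l(a)=g_l(1-\cos a)+b_l\sin a$ and $\tau_k,d_k>0$. The setpoint $\delta^*$ ranges over

$$\mathcal S=\{\delta\in\mathbb R^n:\ |\delta_{ij}|\le\theta_l\text{ for every line }l=\{i,j\}\}.$$

Let $T=\operatorname{diag}(\tau)$, $D=\operatorname{diag}(d)$ and $w_l(a)=f_l'(a)=b_l\cos a+g_l\sin a$. The linearization at $\delta^*$ is $T\dot x=-(D+L(\delta^*))x$, where

$$(L(\delta)x)_k=\sum_{l=\{k,j\}}w_l(\delta_{kj})(x_k-x_j).$$

Define

$$w_l^\pm=w_l(\pm\theta_l),\qquad \nu_l=\max\{0,-w_l^-\},\qquad N_k=\sum_{l\ni k}\nu_l .$$

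For $|a|\le\theta_l$ we have

$$w_l(a)\ge w_l^-,\qquad w_l(a)+w_l(-a)=2b_l\cos a\ge0.\tag{2}$$

A line is *stressed* if $w_l^-\le0$, that is, if $\theta_l$ is at least the critical angle $\arctan(b_l/g_l)$. Inequalities between vectors are entrywise.

### B. The Damping Problem

**Definition 1 (Robust Stabilization).** Fix the time constants. The vector $d$ is *stabilizing* if every $\delta^*\in\mathcal S$ is locally exponentially stable for (1). It is *robustly stabilizing* if, for some $0<\epsilon<\min_kd_k$, every $d'\ge d-\epsilon\mathbf 1$ is stabilizing.

Theorem 1 of [1] takes parameters $\alpha_l>0$ and sets $\theta_l=\arctan(b_l\alpha_l/g_l)$. With its matrices multiplied out, it states that $d$ is stabilizing if

$$D\succ\sum_{l=\{i,j\}}\kappa_l(e_i+e_j)(e_i+e_j)^\top,\qquad \kappa_l=\frac{\alpha_l}{4}\sqrt{g_l^2+b_l^2\alpha_l^2},\tag{3}$$

where $e_i$ is the $i$th unit vector. Condition (3) is open and survives any increase of $d$. The robustly stabilizing vectors form the largest set that a condition with these two properties can certify.

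## III. Modular Design of Subsystems

### A. Angle-Weighted Subsystems for Lines

For $1\le p<\infty$, call a real square matrix $B$ *$p$-accretive* if

$$\sum_i\operatorname{sgn}(u_i)|u_i|^{p-1}(Bu)_i\ge0$$

for all real $u$ without zero entries. For $p>1$ this extends to all $u$ by continuity. Call $B$ *$\infty$-accretive* if $B_{ii}\ge\sum_{j\ne i}|B_{ij}|$ for all $i$.

In each case the property says that $-B$ has nonpositive logarithmic $p$-norm, or equivalently that $\|e^{-tB}\|_p\le1$ for $t\ge0$ [12]. The eigenvalues of $B$ then have nonnegative real parts.

Nonnegative diagonal matrices are $p$-accretive. The property is preserved by nonnegative combinations and by padding with zero rows and columns. It is also preserved by $B\mapsto T^{1/p-1}BT^{-1/p}$: substitute $u=T^{1/p}v$ if $p<\infty$, and scale the rows if $p=\infty$.

For $\eta\in\mathbb R$, use the coordinates $u_k=e^{-\eta\delta_k}x_k$. A line with $\delta_{ij}=a$ then contributes to $L(\delta)$ the block

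$$A_l(a,\eta)=\begin{bmatrix}w_l(a)&-w_l(a)e^{-\eta a}\\-w_l(-a)e^{\eta a}&w_l(-a)\end{bmatrix}.$$

This block depends only on the line's own angle, so the same weights can be used on any topology.

**Definition 2 (Line Index).** The index $m_l(p,\eta)$ is the least $\mu$ such that $\mu I+A_l(a,\eta)$ is $p$-accretive for all $|a|\le\theta_l$.

**Lemma 1 (Values of the Index).** We have $m_l(p,\eta)\ge0$, $m_l(\infty,0)=2\nu_l$, and

$$m_l(2,\eta)=\max_{0\le a\le\theta_l}\Big(\sqrt{b_l^2\cos^2a+F_l(a)^2}-b_l\cos a\Big),\tag{4}$$

where $F_l(a)=g_l\sin a\cosh\eta a-b_l\cos a\sinh\eta a$.

*Proof.* The first claim holds because $A_l$ is singular. The second follows from $\max_{|a|\le\theta_l}(|w_l(a)|-w_l(a))=2\nu_l$.

For the third, put $c=b_l\cos a$ and $s=g_l\sin a$. The symmetric part of $A_l$ has diagonal entries $c\pm s$ and off-diagonal entry $s\sinh\eta a-c\cosh\eta a$. Its least eigenvalue is

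$$c-\sqrt{s^2+(s\sinh\eta a-c\cosh\eta a)^2}=c-\sqrt{c^2+F_l(a)^2},\tag{5}$$

which is even in $a$. ∎

### B. Detecting Unstable Interconnections

All our lower bounds use the next lemma. Part (b) is from [13].

**Lemma 2 (Instability).**

(a) Suppose $D+L(\delta^*)$ has a negative principal minor. Then some $d'\ge d$ makes $\delta^*$ unstable for all time constants, and $d$ itself makes it unstable for some time constants.

(b) Let $J$ be a real square matrix. If some real $x\ne0$ satisfies $x_k(Jx)_k<0$ whenever $x_k\ne0$, then $J$ has a negative principal minor.

*Proof.* (a) Let $K$ index the minor. Large damping outside $K$ makes the full determinant negative. Then $-T^{-1}(D'+L)$ has a positive eigenvalue for every $T$.

Alternatively, keep $d$ and let $\tau_k\to\infty$ outside $K$. The matrix $-T^{-1}(D+L)$ tends to a block triangular matrix with a positive eigenvalue, so it is eventually unstable.

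(b) Let $K$ be the support of $x$, and put $E_k=-(Jx)_k/x_k>0$ on $K$. Then $(J_{KK}+\operatorname{diag}E)x_K=0$, so

$$0=\sum_{H\subseteq K}\det J_{HH}\prod_{k\in K\setminus H}E_k .$$

The term with $H=\emptyset$ is positive, so another term is negative. ∎

## IV. Compositional Stability Certification

### A. Stability of the Network

**Theorem 1 (Local Exponential Stability).** Suppose that for some $p\in[1,\infty]$ and $\eta\in\mathbb R$,

$$d_k>M_k:=\sum_{l\ni k}m_l(p,\eta)\quad\text{for all }k.\tag{6}$$

Then $d$ is robustly stabilizing for all time constants. For every $\delta^*\in\mathcal S$, the eigenvalues of the linearization have real parts at most $-\sigma$, where $\sigma=\min_k(d_k-M_k)/\tau_k$. Moreover, (3) implies (6) with $(p,\eta)=(\infty,0)$.

The pairs $(\infty,0)$ and $(2,0)$ give the classical tests by row dominance and by the symmetric part. Section VI shows that a nonzero $\eta$ can improve on both.

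*Proof.* Let $\Xi=\operatorname{diag}(e^{-\eta\delta_k^*})$ and $B=\Xi(D-\sigma T+L(\delta^*))\Xi^{-1}$. This matrix is the sum of the padded blocks $m_lI+A_l(\delta^*_{ij},\eta)$ and the nonnegative matrix $\operatorname{diag}(d_k-M_k-\sigma\tau_k)$. Hence $B$ is $p$-accretive, and so is $T^{1/p-1}BT^{-1/p}$. The latter is similar to $T^{-1}(D+L)-\sigma I$, which proves the eigenvalue bound. Robustness follows because (6) is open and survives increases of $d$.

The diagonal of (3) gives $d_k>\sum_{l\ni k}\kappa_l$, so it remains to show that $\kappa_l\ge2\nu_l$. If $\nu_l>0$, then $g_l>0$, $\alpha_l>1$ and $\nu_l=g_lb_l(\alpha_l-1)/\sqrt{g_l^2+b_l^2\alpha_l^2}$. Therefore

$$\frac{\kappa_l}{\nu_l}=\frac{\alpha_l(g_l^2+b_l^2\alpha_l^2)}{4g_lb_l(\alpha_l-1)}\ge\frac{\alpha_l^2}{2(\alpha_l-1)}\ge2.\qquad∎$$

### B. Stability Region

The certificate extends to large disturbances when the weights are evaluated halfway between the state and the setpoint. For $\delta^*\in\mathcal S$, put

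$$x=\delta-\delta^*,\qquad\bar\delta=\tfrac12(\delta+\delta^*),\qquad\mathcal R=\{\delta:\bar\delta\in\mathcal S\}.$$

The set $\mathcal R$ contains $\mathcal S$ and is the region that appears in [1, Theorem 2]. We do not claim that it is invariant.

**Theorem 2 (Nonlinear Lyapunov Function).** If (6) holds, then it holds for a pair with $1<p<\infty$. For such a pair and any $\delta^*\in\mathcal S$, the function

$$V(\delta)=\sum_k\tau_k\int_0^{x_k}e^{-p\eta(\delta_k^*+s/2)}\operatorname{sgn}(s)|s|^{p-1}\,ds$$

satisfies

$$\dot V\le-\sum_k(d_k-M_k)e^{-p\eta\bar\delta_k}|x_k|^p\quad\text{on }\mathcal R.\tag{7}$$

Every trajectory that stays in $\mathcal R$ converges exponentially to $\delta^*$. If $\delta^*$ is interior to $\mathcal S$, then $\Omega=\{V<\inf_{\delta\notin\mathcal R}V(\delta)\}$ is a forward-invariant neighborhood of $\delta^*$ inside its region of attraction.

*Proof.* Suppose (6) holds at $p_0\in\{1,\infty\}$, and let $1/p=(1-\epsilon)/p_0+\epsilon/2$. The Riesz–Thorin theorem applied to $e^{-tA_l}$ gives

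$$m_l(p,\eta)\le(1-\epsilon)m_l(p_0,\eta)+\epsilon\, m_l(2,\eta).$$

Thus (6) persists for small $\epsilon>0$.

The sum-to-product formulas give

$$f_l(\delta_{kj})-f_l(\delta^*_{kj})=\varsigma_l\,w_l(\bar\delta_{kj})(x_k-x_j),$$

where $\varsigma_l=(\sin z)/z$ at $z=\bar\delta_{kj}-\delta^*_{kj}$, with value $1$ at $z=0$. The factor $\varsigma_l$ is the same at both ends of the line. On $\mathcal R$ we have $|z|\le\pi$, so $0\le\varsigma_l\le1$.

Put $u_k=e^{-\eta\bar\delta_k}x_k$. Then $\dot V=-\sum_k\operatorname{sgn}(u_k)|u_k|^{p-1}(Bu)_k$, where, with padded blocks,

$$B=\operatorname{diag}\Big(d_k-\sum_{l\ni k}\varsigma_lm_l\Big)+\sum_{l=\{i,j\}}\varsigma_l\big(m_lI+A_l(\bar\delta_{ij},\eta)\big).$$

The second term is $p$-accretive, and the diagonal entries of the first are at least $d_k-M_k$. This proves (7).

Every trajectory is bounded, since the $f_l$ are bounded and $d>0$. On a bounded set, $V$, $\|u\|_p^p$ and $\|x\|_p^p$ are within constant factors of one another. Hence (7) gives exponential convergence.

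Each summand of $V$ increases strictly as $x_k$ moves away from zero. The infimum defining $\Omega$ is therefore positive when $\delta^*$ is interior. Since $\Omega\subseteq\mathcal R$ and $V$ does not increase there, a trajectory starting in $\Omega$ never reaches that level. ∎

### C. Completeness of the Certificates

A *line-by-line rule* is a nonempty, possibly infinite, set of entries $(g,b,\theta,\mu)$. Each entry is a line type together with a charge $\mu\ge0$. The rule is *valid* if, on every network built from its entries, every $d$ with $d_k>\sum_{l\ni k}\mu_l$ for all $k$ is stabilizing.

**Theorem 3 (All Valid Rules).** A rule is valid if and only if there is one pair $(p,\eta)\in[1,\infty]\times\mathbb R$ such that $\mu\ge m(p,\eta)$ for all its entries. This holds whether validity is required for all time constants or only for $T=I$.

Validity involves only local stability. By Theorem 2, it nevertheless forces a separable Lyapunov function that decreases throughout $\mathcal R$.

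*Proof.* Sufficiency is Theorem 1. Suppose the rule is valid for $T=I$. For an entry, an angle $|a|<\theta$ and a real $y\ne0$, define

$$h_1=\mu+w(a)(1-1/y),\qquad h_2=\mu+w(-a)(1-y).$$

Let $J=\operatorname{diag}(\sum_{l\ni k}\mu_l)+L(\delta^*)$. A line with $\delta^*_{ij}=a$ and $x_i=yx_j$ contributes $h_1$ to $(Jx)_i/x_i$ and $h_2$ to $(Jx)_j/x_j$.

Let $\mathcal K\subset\mathbb R^3$ consist of the points $(\gamma,\log|y|,a)$, over all such choices, for which

$$h_1<0,\qquad h_1+e^\gamma h_2<0.$$

This set is open, and decreasing $\gamma$ keeps a point in it. If $w(a)>0$, then $yh_1\to-w(a)$ as $y\downarrow0$ while $h_2$ stays bounded. So for some $C>0$,

$$(\log(C/y),\log y,a)\in\mathcal K\quad\text{for all small }y>0.\tag{8}$$

*Step 1: the origin is not in the convex hull of $\mathcal K$.* Suppose it is a convex combination of points of $\mathcal K$. Move the coefficients to nearby positive rationals and absorb the error into one point, which stays in $\mathcal K$ by openness. Clear denominators and repeat the resulting list four times. This gives points $(\gamma_k,\log|y_k|,a_k)\in\mathcal K$, indexed by $k\in\mathbb Z_q$ with $q\ge4$, that sum to zero and satisfy $\prod_ky_k=1$.

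We can therefore choose $\delta_k^*$, $x_k\ne0$ and $v_k>0$ with

$$\delta_k^*-\delta_{k+1}^*=a_k,\qquad x_k=y_kx_{k+1},\qquad v_k=e^{\gamma_k}v_{k+1}.$$

Put $\rho_k=v_k/|h_{1,k}|$. Then $\rho_kh_{1,k}=-v_k$ and $\rho_kh_{2,k}<v_{k+1}$, so

$$\rho_kh_{1,k}+\rho_{k-1}h_{2,k-1}<0\quad\text{for all }k.\tag{9}$$

These inequalities are strict and homogeneous in $\rho$, so we may take the $\rho_k$ to be positive integers.

Let $Q=\max_k\rho_k$. Create buses $(k,i)\in\mathbb Z_q\times\mathbb Z_Q$, and give bus $(k,i)$ the values $\delta_k^*$ and $x_k$. For $0\le j<\rho_k$, join $(k,i)$ to $(k+1,i+j)$ by a line of the $k$th chosen type. The graph is simple, and $\delta^*$ respects its limits. Keep one connected component.

At bus $(k,i)$, the ratio of $Jx$ to $x$ is the left side of (9). By Lemma 2(b), $J$ has a negative principal minor, and so does $J+\epsilon I$ for small $\epsilon>0$. Lemma 2(a) now contradicts validity.

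*Step 2: separation produces $p$ and $\eta$.* The convex hull of $\mathcal K$ is nonempty and open, and it omits the origin. Hence there is $\xi\ne0$ with

$$\xi_0\gamma+\xi_1\log|y|+\xi_2a<0\quad\text{on }\mathcal K.$$

Letting $\gamma\to-\infty$ gives $\xi_0\ge0$. Letting $y\downarrow0$ in (8) gives $\xi_1\ge\xi_0$. If $\xi_1=0$, then $\xi_0=0$, and (8) at $a=0$ contradicts the strict inequality. Dividing by $\xi_1$, we obtain $p\in[1,\infty]$ and $\eta\in\mathbb R$ with

$$\gamma/p+\log|ye^{-\eta a}|<0\quad\text{on }\mathcal K.\tag{10}$$

*Step 3: every entry is accretive.* Fix an entry and $|a|<\theta$. Let $B=\mu I+A(a,\eta)$ and $u=(ye^{-\eta a},1)$, so that $Bu=(h_1u_1,h_2)$.

For $p<\infty$, by homogeneity we must show that $|u_1|^ph_1+h_2\ge0$. This is clear if $h_1,h_2\ge0$. If $h_1<0$, take $\gamma=-p\log|u_1|$. The corresponding point violates (10) and so lies outside $\mathcal K$, which gives the inequality. If $h_2<0$, apply the same argument to $(-a,1/y)$, which swaps $h_1$ and $h_2$ and inverts $u_1$.

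For $p=\infty$, choose $y$ so that $u_1=\pm1$. Then (10) fails for every $\gamma$, which forces $h_1\ge0$. Thus $B_{11}\ge|B_{12}|$. Replacing $a$ by $-a$ gives the second row.

Continuity extends both conclusions to $|a|=\theta$. ∎

For a single line type, the valid charges form a closed half-line, because the damping inequality is strict. Theorem 3 therefore shows that

$$\mu^*=\min_{p,\eta}m(p,\eta)\tag{11}$$

is the least $\mu\ge0$ for which $d_k>\mu\deg(k)$ stabilizes every network of such lines.

## V. Controller Design from Exact Thresholds

### A. Radial Networks

On a known tree, a bus can use the spare damping of its neighbors. The amount passed along line $l$ is described by the function

$$\phi_l(s)=\begin{cases}w_l^-,&w_l^-\le0,\\[1mm]\min\Big\{\dfrac{w_l^-s}{s+w_l^+},\ \dfrac{w_l^+s}{s+w_l^-}\Big\},&w_l^->0,\end{cases}\qquad s>-w_l^-.$$

It is continuous, concave and nondecreasing.

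**Lemma 3 (Eliminating a Line).** Let $|a|\le\theta_l$, and let $z\in\mathbb C$ satisfy $\operatorname{Re}z\ge s>-w_l^-$. Then $\operatorname{Re}(z+w_l(-a))>0$ and

$$\operatorname{Re}\frac{w_l(a)z}{z+w_l(-a)}\ge\phi_l(s).$$

If $w_l^->0$, equality holds at $z=s$ and one of $a=\pm\theta_l$.

*Proof.* Drop the index $l$. The first claim follows from (2). The fraction equals $w(a)-w(a)w(-a)/(z+w(-a))$, and

$$0<\operatorname{Re}\frac1{z+w(-a)}\le\frac1{s+w(-a)}.$$

Each value in this range is attained by a real $z\ge s$, so we may take $z$ real.

Suppose $w^-\le0$, so that $z>0$. If $w(a)\ge0$, the fraction is nonnegative. If $w(a)<0$, then $w(-a)>0$ by (2), and the fraction is at least $w(a)\ge w^-$.

Suppose $w^->0$. The fraction increases with $z$, so take $z=s$. Since $w'(a)w(-a)+w(a)w'(-a)=2gb$, its derivative in $a$ has the sign of $s^2w'(a)+2gbs$. This expression is nonincreasing, because $w''=-w<0$. The minimum is therefore attained at $a=\pm\theta$, and it equals $\phi(s)$. ∎

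**Algorithm 1 (Radial Test).** Root the tree at any bus. Put $\beta_k=w_l^-$, where $l$ joins $k$ to its parent, and put $\beta_k=0$ at the root. Working from the leaves to the root, compute

$$s_k=d_k+\sum_{j\text{ child of }k}\phi_{\{k,j\}}(s_j).$$

Reject as soon as $s_k+\beta_k\le0$. Otherwise accept. The test takes $O(n)$ arithmetic operations.

**Theorem 4 (Exact Radial Threshold).** For a radial network with any fixed time constants, the following are equivalent.

(a) Algorithm 1 accepts $d$.

(b) $d$ is robustly stabilizing.

(c) Every $d'$ near $d$ is stabilizing for all choices of time constants.

The accepted set is convex and contains $\{d>N\}$. It equals $\{d>N\}$ if every line is stressed.

For one matrix on a tree, positive principal minors are known to imply diagonal stability [10]. Theorem 4 resolves the worst case over all equilibria in closed form.

*Proof.* By the properties of $\phi_l$ and induction from the leaves, the accepted set is open, convex and closed under increases of $d$.

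Assume (a). Fix any $T$, any $\delta^*\in\mathcal S$ and any $\lambda$ with $\operatorname{Re}\lambda\ge0$. Apply Gaussian elimination to $\lambda T+D+L(\delta^*)$, starting at the leaves, and put

$$z_k=\lambda\tau_k+d_k+\sum_{j\text{ child of }k}\frac{w_l(\delta^*_{kj})z_j}{z_j+w_l(\delta^*_{jk})},\qquad l=\{k,j\}.$$

The pivot at a child $j$ of $k$ is $z_j+w_l(\delta^*_{jk})$, and the last pivot is $z_{\rm root}$. Lemma 3 and induction give $\operatorname{Re}z_k\ge s_k$ and show that all pivots have positive real part. Thus $\lambda$ is not an eigenvalue of the linearization. Every accepted vector is therefore stabilizing for all $T$, which proves (b) and (c).

Now suppose the test rejects at bus $j$, after all its descendants have passed. Let $K$ consist of $j$ and the descendants reached from it along unstressed lines. On a tree the line angles can be chosen independently. Choose them as follows.

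- If $j$ has a parent $k$, take $\delta^*_{jk}=-\theta_l$.
- On a stressed line from $k\in K$ to a child $i$, take $\delta^*_{ki}=-\theta_l$.
- On an unstressed line from $k\in K$ to a child $i$, take the $\delta^*_{ki}$ that gives equality in Lemma 3 at $s=s_i$.
- On all other lines, take zero.

Lower $d_j$ by any small $\epsilon>0$, and eliminate within the principal submatrix of $D+L(\delta^*)$ on $K$. Each line from $K$ to a child $i$ contributes exactly $\phi_l(s_i)$. The pivot at $i\ne j$ is at least $s_i+\beta_i>0$, and the last pivot is $s_j+\beta_j-\epsilon<0$. The minor is negative, so Lemma 2(a) refutes both (b) and (c).

Finally, $\phi_l(s)\ge-\nu_l$ for $s>\nu_l$. If $d>N$, induction then gives $s_k>\max\{0,-\beta_k\}$, so $d$ is accepted. If all lines are stressed, then $s_k+\beta_k=d_k-N_k$. ∎

Minimizing a convex cost over all robustly stabilizing vectors is thus a convex problem. For comparison, evaluating (3) on the vector $\mathbf 1$ gives

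$$\sum_kd_k>4\sum_l\kappa_l\ge8\sum_l\nu_l=4\sum_kN_k,$$

whereas on a tree every total above $\sum_kN_k$ can be achieved.

### B. Meshed Networks

Give line $l$ the length $\theta_l$, and call the limits *tight* if each line is a shortest path between its ends. Equal limits are tight.

**Theorem 5 (Exact Meshed Threshold).** Consider any graph with tight limits. Suppose one $\eta\ge0$ satisfies

$$\eta\le g_l/b_l,\qquad g_l\sin\theta_l\tanh(\eta\theta_l)=b_l\cos\theta_l\quad\text{for all }l.\tag{12}$$

Then, for any time constants, $d$ is robustly stabilizing if and only if

$$d_k>\sum_{l\ni k}(g_l\sin\theta_l-b_l\cos\theta_l)\quad\text{for all }k.$$

The hypotheses hold in each of the following cases.

(i) All lines share a ratio $g_l/b_l=r$ and a limit $\theta<\pi/2$, and $r\tan\theta\,\tanh(r\theta)\ge1$.

(ii) All limits equal $\pi/2$, and the ratios are arbitrary.

*Proof.* By (12), every line is stressed, so the stated condition is $d>N$. On $[0,\theta_l]$ we have $F_l(0)=0$ and

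$$F_l'(a)=(g_l-b_l\eta)\cos a\cosh\eta a+(g_l\eta+b_l)\sin a\sinh\eta a\ge0.$$

The expression $\sqrt{c^2+F^2}-c$ is nondecreasing in $|F|$ and nonincreasing in $c$. Hence the maximum in (4) is attained at $a=\theta_l$. There the off-diagonal term in (5) vanishes by (12), so $m_l(2,\eta)=\nu_l$. Theorem 1 gives sufficiency.

For necessity, fix $k$ and let $\delta_j^*$ be the distance from $k$ to $j$. The triangle inequality gives $\delta^*\in\mathcal S$, and tightness gives $(D+L(\delta^*))_{kk}=d_k-N_k$. If $d_k\le N_k$, any small decrease of $d_k$ makes this entry negative, and Lemma 2(a) applies.

In case (i), the intermediate value theorem supplies $\eta\in(0,r]$. In case (ii), take $\eta=0$. ∎

Some restriction on the lines is needed. Theorem 1 shows that $d>2N$ always suffices, and Appendix A shows that for general line data the factor $2$ cannot be lowered on any graph with a cycle.

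## VI. Case Study

All values below are evaluations of the preceding formulas with $g_l=b_l=1$.

### A. Comparison on Arbitrary Graphs

The table lists the least $\mu$ for which each method certifies $d_k>\mu\deg(k)$. For (3) this is $2\kappa=\tan\theta/(2\cos\theta)$. The critical angle is $45^\circ$, and Theorem 5 applies for all $\theta\ge54^\circ$.

| $\theta$ | Condition (3) | Row dominance | Symmetric part | Optimum (11) |
|---|---|---|---|---|
| $45^\circ$ | 0.707 | 0 | 0.293 | 0 |
| $54^\circ$ | 1.171 | 0.442 | 0.412 | 0.221 |
| $60^\circ$ | 1.732 | 0.732 | 0.500 | 0.366 |
| $75^\circ$ | 7.210 | 1.414 | 0.741 | 0.707 |
| $90^\circ$ | $\infty$ | 2 | 1 | 1 |

Just above the critical angle, (11) strictly exceeds the radial value $\nu$ (Appendix B).

### B. A Feeder with Mixed Limits

Take the path $1$–$2$–$3$ with limits $30^\circ$ and $60^\circ$. Algorithm 1, rooted at bus 2, gives the exact conditions

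$$d_1>0,\qquad d_2>\frac1{2d_1+\sqrt3+1},\qquad d_3>\frac{\sqrt3-1}2.$$

The infimum of the total damping is $\sqrt3-1\approx0.73$. Condition (3) requires more than $4.13$.

## VII. Conclusion

For lossy angle-droop systems with constant voltage magnitudes and angle limits up to $\pi/2$, we determined the robustly stabilizing damping on all radial networks and on the meshed networks of Theorem 5. We also characterized every valid line-by-line rule and showed that each carries an explicit nonlinear Lyapunov function.

Two questions are not settled here. One is the exact threshold of an individual meshed network with arbitrary line data. The other is the size of the region of attraction when a radial design passes Algorithm 1 but does not satisfy (6).

## References

[1] W. Cui and B. Zhang, "Equilibrium-independent stability analysis for distribution systems with lossy transmission lines," arXiv:2203.04580, 2022.

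[2] Y. Zhang and L. Xie, "A transient stability assessment framework in power electronic-interfaced distribution systems," *IEEE Trans. Power Syst.*, vol. 31, 2016.

[3] T. Huang, S. Gao, and L. Xie, "Transient stability assessment of networked microgrids using neural Lyapunov methods," arXiv:2012.01333, 2020.

[4] C. Balestra, F. Kaiser, D. Manik, and D. Witthaut, "Multistability in lossy power grids and oscillator networks," arXiv:1908.10054, 2019.

[5] R. Delabays, S. Jafarpour, and F. Bullo, "Multistability and anomalies in oscillator models of lossy power grids," arXiv:2202.02439, 2022.

[6] Y. Ojo, K. Laib, and I. Lestas, "On the synchronization of the Kuramoto-type model of oscillators with lossy couplings," arXiv:2212.09634, 2022.

[7] P. Yang *et al.*, "Toward distributed stability analytics for power systems with heterogeneous bus dynamics," arXiv:1908.00752, 2019.

[8] J. Niehues, R. Delabays, A. Büttner, and F. Hellmann, "Small-signal stability of power systems with voltage droop," arXiv:2411.10832, 2024.

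[9] I. Bačić *et al.*, "A graph-theoretic view on the small-signal stability of inverter-based power grids," arXiv:2607.08260, 2026.

[10] A. Berman and D. Hershkowitz, "Matrix diagonal stability and its implications," *SIAM J. Algebraic Discrete Methods*, vol. 4, 1983.

[11] M. Arcak, "Diagonal stability on cactus graphs and application to network stability analysis," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[12] G. Söderlind, "The logarithmic norm. History and modern theory," *BIT Numer. Math.*, vol. 46, 2006.

[13] M. Fiedler and V. Pták, "Some generalizations of positive definiteness and monotonicity," *Numer. Math.*, vol. 9, 1966.

[14] B. Blasius and R. Tönjes, "Quasiregular concentric waves in heterogeneous lattices of coupled oscillators," *Phys. Rev. Lett.*, vol. 95, 2005.

[15] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows*. Prentice Hall, 1993.

## Appendix

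### A. The Factor Two Is Sharp on Every Graph with a Cycle

Fix $\chi\in[1,2)$ and a cycle $1,2,\dots,q$, where line $k$ joins $k$ to $k+1$ and $q+1$ means $1$. We construct line data for which some $d>\chi N$ is not stabilizing.

Choose all bus angles in an interval shorter than $\pi/2$, with

$$\delta_1^*<\delta_2^*<\delta_3^*,\qquad\delta_3^*>\dots>\delta_q^*>\delta_1^*.$$

Set $\theta_k=|\delta^*_k-\delta^*_{k+1}|$. Choose the ratios $g_k/b_k$ so that $w_1^-,w_2^-<0$ and $w_k^-=0$ for $k\ge3$. Make every other line lossless with limit $\pi/2$, so that its $\nu_l$ is zero.

Let $J=\chi\operatorname{diag}(N)+L(\delta^*)$. Take $x=0$ off the cycle and

$$x_1=1,\qquad x_2=-1,\qquad\chi-1<x_3<\dots<x_q<1.$$

The contribution of line $k$ to $x_k(Jx)_k$ is $\nu_1(\chi-2)$ for $k=1$, $\nu_2(\chi-1-x_3)$ for $k=2$, and $w_k^+x_k(x_k-x_{k+1})$ for $k\ge3$. All of these are negative. Line $q$ contributes zero at bus 1.

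Scale the admittances of lines $2,\dots,q$ in turn, so that line $k$ outweighs line $k-1$ at bus $k$. Then make the susceptances of all other lines small. Now $x_k(Jx)_k<0$ on the whole cycle. By Lemma 2, some $d>\chi N$ makes $\delta^*$ unstable for all time constants. ∎

### B. Identical Lines Just Above the Critical Angle

Fix $g,b>0$, and let $\theta>\theta_c=\arctan(b/g)$, so that $\nu>0$. Suppose $m(p,\eta)\le\nu$. Then

$$\nu I+A(-\theta,\eta)=\begin{bmatrix}0&\nu e^{\eta\theta}\\-w^+e^{-\eta\theta}&\nu+w^+\end{bmatrix}$$

is $p$-accretive. Its first row excludes $p=\infty$. Testing $u=(1,\pm s)$ with $s>0$ gives

$$|\nu e^{\eta\theta}s-w^+e^{-\eta\theta}s^{p-1}|\le(\nu+w^+)s^p.$$

Letting $s\downarrow0$ forces $p=2$ and $e^{2\eta\theta}=w^+/\nu$.

As $\theta\downarrow\theta_c$, we have $\nu\to0$, so this $\eta$ tends to infinity. Since $g\sin(\theta_c/2)<b\cos(\theta_c/2)$, it follows that $F(\theta_c/2)\to-\infty$. By (4), $m(2,\eta)\to\infty$, which contradicts $m(2,\eta)\le\nu$. Hence $\mu^*>\nu$ for all $\theta>\theta_c$ sufficiently close to $\theta_c$. ∎
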